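# Cost-Sensitive Online Classification without the Class Ratio: The Optimal Competitive Ratio and Its Applications

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cost-sensitive online classifiers maximize a weighted sum of sensitivity and specificity, and their worst-case guarantees assume that the final class ratio is known in advance. We determine the price of removing this assumption. The learner is compared, at every time, with the classifier whose worst error over the prefixes of the stream is smallest. For every hypothesis class of Littlestone dimension $d$, the optimal competitive ratio is $(2+o(1))\ln d/\ln\ln d$, with no restriction on the length or the imbalance of the stream. If the imbalance never exceeds $K$, the same formula holds with $\min\{d,\log_2K\}$ in place of $d$. Our algorithm has efficient first-order and second-order versions for linear models. In contrast, rules that set their bias from the past labels alone have an unbounded ratio. For anomaly detection, we show that inflating the false-alarm rate by a non-integer factor $c>1$ leaves an optimal miss-rate inflation of $\Theta((\log K)^{1/\lfloor c\rfloor})$ when $d\ge\log_2K$.**

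***Keywords*—Cost-Sensitive Classification; Online Learning; Class Imbalance; Competitive Analysis**

## I. Introduction

An online classifier must label each instance before it learns the answer. In tasks such as fraud detection and medical screening, one class is rare and the plain mistake rate says little. The Cost-Sensitive Online Classification framework [2] therefore evaluates a learner by the *sum* of its sensitivity and specificity, with weights $\alpha_p$ and $\alpha_n$.

Zhao, Zhuang, Wu, Li and Hoi [1] gave a second-order algorithm for this framework and bounded its *sum* on arbitrary streams. The bound requires the bias parameter $\rho=\alpha_pT_n/(\alpha_nT_p)$, where $T_p$ and $T_n$ count the positive and negative examples in the *whole* stream. They point out that these counts may be unavailable, and suggest using the ratio observed so far. The journal version [3] examines this suggestion empirically. Two questions remain: what can be guaranteed without the ratio, and is estimating it the right approach?

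We answer both. Call $1-sum$ the error, and compare the learner with the classifier that has the smallest worst error over all prefixes.

- For every class of Littlestone dimension $d$, we give a learner whose error is at all times within a factor $(2+o(1))\ln d/\ln\ln d$ of this benchmark, up to an additive learning term. It knows neither the class ratio, nor the horizon, nor the value of the benchmark.
- For every such class, no learner does better, including the constant 2. We also determine how the factor improves when the imbalance is bounded.
- Setting the bias from the past labels alone loses an unbounded factor, even with exact conditional probabilities and only two competing classifiers. Our learner sets its bias from its own past errors.
- Under a hard limit on false alarms, we find the optimal loss in sensitivity. Its exponent is a step function of the limit.

Section II discusses earlier work. Section III presents the algorithm and its analysis, and Section IV gives the lower bounds. Section V treats anomaly detection, and Section VI concludes. The proofs are in the Appendix.

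## II. Related Work

The closest results come from cost-sensitive classification and from online learning with several objectives.

### A. Cost-sensitive Classification

The worst-case bounds on *sum* in [1], [2], [3] use the final class ratio. Yan et al. [4] run learners with several costs and select among them. Kotłowski et al. [5] derive costs from the running confusion matrix and prove vanishing regret on i.i.d. streams. They also exhibit a metric for which vanishing regret is impossible on adversarial streams. Work on online label shift [6], [7] lets the class ratio drift but fixes the class-conditional distributions. We make no stochastic assumption.

### B. Online Learning

Mannor, Tsitsiklis and Yu [8] showed that the best action meeting a constraint in hindsight cannot in general be matched. Bernstein, Mannor and Shimkin [9] studied a relaxed benchmark under a specificity constraint.

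The closest general tool is due to Kesselheim and Singla [10]. Extending online load balancing [11], they obtain a tight $O(\log m)$ competitive ratio for the largest coordinate of an $m$-dimensional cost. Using one coordinate for each doubling of each class count, this approach gives a ratio $O(\log\log T)$ for our problem with a finite class. That ratio grows with the horizon, and their lower bound does not apply to two classes. Our ratio is free of the horizon and is sharp for every class.

Several of our ingredients have precedents. Guessing the optimum geometrically is standard in load balancing [11]. Prices that rise as a budget is spent, and lower bounds built from increasingly valuable items, appear in online knapsack problems [12], [13]. Our base learners adapt Littlestone's optimal algorithm [14], the conversion technique of [15], [16], and the second-order Perceptron [17].

## III. Cost-Sensitive Online Classification without the Class Ratio

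We state the problem, describe the algorithm, and then give its guarantees.

### A. Problem Settings

The stream $(\mathbf x_1,y_1),(\mathbf x_2,y_2),\dots$ is arbitrary. We write the labels $+1,-1$ as $p,n$, and $\bar y$ for the label other than $y$. The learner sees $\mathbf x_t$, predicts, and then sees $y_t$. It may randomize, in which case its *error* in a round is its probability of a mistake.

Let $T_y(t)$ be the number of class-$y$ examples in the first $t$ rounds, and let $M_y(t)$ be the learner's total error on them. Each classifier $h\in\mathcal H$ has a nonnegative loss on each example, which is the 0–1 loss unless we specify the hinge loss. Its total on class $y$ is $L_y(h,t)$.

Rates computed from very few examples cannot be controlled. We therefore fix an integer warm-up size $N_0\ge2$ and put $N_y(t)=\max\{T_y(t),N_0\}$. For $\alpha_p,\alpha_n>0$ with $\alpha_p+\alpha_n=1$, define

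$$\mathrm{err}_t=\sum_y\alpha_y\frac{M_y(t)}{N_y(t)},\qquad \mathrm{opt}_t=\inf_{h\in\mathcal H}\ \max_{\tau\le t}\ \sum_y\alpha_y\frac{L_y(h,\tau)}{N_y(\tau)}.$$

Once each class has appeared $N_0$ times, $\mathrm{err}_t$ is exactly $1-sum$ at time $t$. A stream has *imbalance at most* $K\in[2,\infty]$ if $1/K\le N_n(t)/N_p(t)\le K$ for all $t$.

The *optimal competitive ratio* $\Gamma^*(\mathcal H,K)$ is the infimum of the numbers $\Gamma$ for which some family of learners, indexed by $N_0$, satisfies

$$\mathrm{err}_t\le\Gamma\cdot\mathrm{opt}_t+o(1)\qquad(N_0\to\infty),$$

uniformly over $t$ and over streams of imbalance at most $K$. Since $\mathrm{opt}_t$ is nondecreasing, this judges the learner and the comparator by the same criterion: the lowest point of the online *sum* curve.

**Remark.** Judging the comparator only at the last round admits no ratio independent of $K$, even for two classifiers. Take equal weights and an integer $g\ge2$. Present one instance with $N_0$ positive and $gN_0$ negative labels. By Lemma 2 in the Appendix, some order forces the learner to err on nearly half of some class $y$. Then multiply the count of the other class by $g$, using examples that both classifiers get right. The learner's final error is at least about $1/4$, while the classifier that gives the first instance the label $y$ has final error $1/(2g)$.

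### B. Algorithms

We use two kinds of base learner.

A *cost learner* with constants $\lambda,D\ge1$ receives fixed costs $c_p,c_n>0$. When run on any subsequence of the stream, it guarantees on that subsequence that

$$c_pM_p+c_nM_n\le\lambda\big[c_p(L_p(h)+D)+c_n(L_n(h)+D)\big]\quad\text{for all }h\in\mathcal H.\tag{1}$$

A *batch learner* with integer constant $d\ge1$ holds a deterministic classifier. It is updated with nonempty batches of examples, all of which its current classifier gets wrong. If $\bar\ell_i(h)$ is the mean loss of $h$ on the $i$-th batch, the number $j$ of updates always satisfies

$$j\le6\Big(d+\sum_{i\le j}\bar\ell_i(h)\Big)\quad\text{for all }h\in\mathcal H.\tag{2}$$

Recall that the Littlestone dimension is the largest depth of a complete binary tree of instances in which every root-to-leaf labeling is realized by the class [14].

**Lemma 1.** *Let $0<\delta\le1/2$. Both learners exist, with $\lambda=1+\delta$, in the following cases.*

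*(i) $\mathcal H$ has Littlestone dimension $d\ge1$. Then $D=(3d/\delta)\ln(3/\delta)$.*

*(ii) The instances lie in the unit ball of $\mathbb R^\nu$, the loss is $[1-y\mathbf u^\top\mathbf x]_+$, and $\mathcal H=\{\mathbf u:\|\mathbf u\|\le B\}$ with $B\ge1$. Then $D=B^2/\delta$ and $d=\lceil D\rceil$, with $O(\nu)$ time per round.*

*(iii) In addition to (ii), the comparators satisfy $|\mathbf u^\top\mathbf x_t|\le Y$ for all $t$. Then $D=O\big(1+\frac{Y^2\nu}{\delta}\log\frac{\nu B}{\delta}\big)$ and $d=\lceil D\rceil$, with $O(\nu^2)$ time per round.*

**Epochs, stages and runs.** The *scale* $S_y$ in round $t$ is the largest number $2^iN_0$, with integer $i\ge0$, that is at most $N_y(t-1)$. Thus

$$S_y\le N_y(t-1)\le N_y(t)\le2S_y.\tag{3}$$

An *epoch* is a maximal interval on which both scales are constant. Each epoch after the first begins when exactly one scale doubles. That class is the epoch's *fast* class $f$, and the other is its *slow* class $s$. In the first epoch we set $f=n$.

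The algorithm keeps target rates $\epsilon_p,\epsilon_n>0$. Between rounds it may raise both by a common factor, which starts a new *stage*. A *run* is a maximal interval within one stage on which the fast class is constant.

Within a run, $S_s$ is constant and $S_f$ doubles at each new epoch. Since $1/(2K)<S_f/S_s<2K$, a run meets at most

$$k_K=\lfloor2\log_2K\rfloor+3$$

epochs.

**The cost ladder.** Errors on the fast class are soon diluted, while errors on the slow class persist through the run. We therefore begin with a high cost on the slow class. We lower it only after making so many fast-class errors that every good comparator must have erred on the slow class.

For each class $f$, fix a slack $\sigma_f>0$, multipliers $1=\theta_{f,0}\le\theta_{f,1}\le\cdots$, and a nondecreasing height function $\mathrm{top}_f:\{1,2,\dots\}\to\{0,1,\dots\}$. Each rung $i\ge1$ has an account $F_{f,i}$, which starts at zero and is never reset. Two further counters $U_p,U_n$ are set to zero when a stage begins.

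The ladder may be called on any subset of the rounds. Within a run, the epochs in which it is called must carry distinct positive integer *indices* $j$.

---

**Algorithm 1** One round of the Cost Ladder.

**Input:** round $t$, targets $\epsilon_p,\epsilon_n$, index $j$.

1. Let $i$ be the largest rung in $\{1,\dots,\mathrm{top}_f(j)\}$ with $F_{f,i}<\lambda(1+\sigma_f)\epsilon_fN_f(t-1)$. If there is none, let $i=0$.
2. If rung $i$ has no copy of the cost learner in the present epoch and stage, start a fresh copy with
$$c_f=1,\qquad c_s=\sigma_f\,\theta_{f,i}\,\frac{\epsilon_fS_f}{\epsilon_sS_s}.$$
3. Predict with this copy, and give $(\mathbf x_t,y_t)$ to this copy only.
4. If $y_t=f$ and $i\ge1$, add the error to $F_{f,i}$. Otherwise add it to $U_{y_t}$.

---

**The filter.** The ladder alone gives a ratio that depends on $K$. To remove this dependence, we first try a fixed classifier in every epoch, and call the ladder only when that classifier fails. With valid targets, it can fail only $O(d)$ times in a run.

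For both classes we use the parameters

$$\sigma=\delta,\qquad\theta_i=(i!)^{1-\delta},\qquad\mathrm{top}(j)=\min\{i\ge1:\theta_i\ge j^{1+\delta}\},\tag{4}$$

and we define $G(m)=(1+\delta)\big[1+4\delta+\frac4\delta\big(1+\frac1\delta+8m^{1-\delta}\big)\big]$.

---

**Algorithm 2** Filtered Cost Ladder (**FCL**).

**Input:** $\alpha_p,\alpha_n,N_0$; $\delta\in(0,1/2]$; a cost learner with $\lambda=1+\delta$; a batch learner with constant $d$.

**Initialize:** $\epsilon=d/N_0$. The targets are always $\epsilon_y=\epsilon/\alpha_y$.

**for** $t=1,2,\dots$ **do**

1. If a run begins, reset the batch learner, empty both class buffers, set $j=0$, and open the filter.
2. If an epoch begins, empty the fast buffer and open the filter.
3. **If** the filter is open:
   - Predict with the batch learner. On a mistake, put the example in the buffer of its class.
   - If the fast buffer has at least $24\epsilon_fS_f$ examples, or the slow buffer has at least $\epsilon_sS_s/d$, update the batch learner with that buffer. Then empty both buffers, increase $j$ by one, and close the filter.

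   **Else** call Algorithm 1 with index $j$.
4. Let $\hat m$ be the largest value of $\mathrm{top}(j)$ over all calls so far, or 1 if there were none. If $j>36d$, or $U_y>G(\hat m)\epsilon_yN_y(t)$ for some $y$, multiply $\epsilon$ by $1+\delta$ and start a new stage.

**end for**

---

**Remark.** Each round uses one base learner and scans at most $\mathrm{top}(36d)$ accounts. For linear models a buffer is stored as one vector and one count. When negatives are the fast class, the cost $c_s$ is, within a factor 2, the running estimate of $\rho$ multiplied by the feedback factor $\delta\theta_i$.

### C. Theoretical Analysis

Both of our upper bounds follow from one theorem about the ladder.

**Theorem 1.** *Fix a round $t$, and let $\epsilon_p,\epsilon_n$ be its targets. Suppose that all indices so far are at most $k$, and that there have been at most $V$ stage changes. Put*

$$m_y=\mathrm{top}_y(k),\qquad R_y=\max_{i<m_y}\frac{\theta_{y,i+1}}{\theta_{y,i}},\qquad Q_y=\sum_{j\le k}\frac1{\theta_{y,\mathrm{top}_y(j)}},$$

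*with $R_y=1$ if $m_y=0$. Let $\kappa=D(1+\max_ym_y)(k+1)(V+2)/N_0$. Then, after round $t$,*

$$\sum_iF_{y,i}\le m_y\big[\lambda(1+\sigma_y)\epsilon_yN_y(t)+1\big].\tag{5}$$

*If some $h\in\mathcal H$ has $L_y(h,\tau)\le(\epsilon_y-\kappa)N_y(\tau)$ for both classes and all $\tau\le t$, then also*

$$U_y\le\lambda\Big[1+4\sigma_y+\frac{4(Q_{\bar y}+8R_{\bar y})}{\sigma_{\bar y}}\Big]\epsilon_yN_y(t).\tag{6}$$

**Remark.** A class pays for the *number* of rungs in its own ladder, and for the *spacing* of the rungs in the other ladder. Spanning a range $k$ with $m$ rungs requires a spacing of about $k^{1/m}$. The two payments balance near $m=\ln k/\ln\ln k$.

**Theorem 2.** *Let $k=\min\{36d,k_K\}$, $m=\mathrm{top}(k)$ and $V=\lceil\log_{1+\delta}N_0\rceil$. On every stream of imbalance at most $K\le\infty$, and at every time $t$, FCL satisfies*

$$\mathrm{err}_t\le\Gamma\Big(\mathrm{opt}_t+\frac{D(m+1)(k+1)(V+2)+d+1}{N_0}\Big),$$

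*where $\Gamma=2(1+\delta)^3m+2(1+\delta)^2(G(m)+199)/\delta$. For fixed $\delta$ and $k\to\infty$,*

$$\Gamma=\Big(\frac{2(1+\delta)^4}{1-\delta}+o(1)\Big)\frac{\ln k}{\ln\ln k}.$$

**Remark.** FCL is not given $K$. Since $k\le36d$, neither term of the bound grows without limit with the horizon or the imbalance. For linear models of norm at most $B$, the first-order version is deterministic and has ratio $O(\log B/\log\log B)$ against the hinge loss. The second-order version replaces $B$ in this ratio by $O(Y^2\nu\log(\nu B))$.

## IV. Lower Bounds

We first consider all learners, and then the rules that estimate the class ratio.

### A. Arbitrary Learners

Let $\mathcal H$ have finite Littlestone dimension $d$, and put $\chi=\min\{d,\log_2K\}$.

**Theorem 3.** *For every $\zeta>0$ there is $\chi_0$ such that, whenever $\chi\ge\chi_0$, the following holds for some $\epsilon>0$ and all sufficiently large $N_0$. For every learner there is a stream of some length $T$, with imbalance at most $K$ and $T_p(t)\le T_n(t)$ throughout, on which*

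$$\mathrm{opt}_T\le\epsilon\qquad\text{and}\qquad\mathrm{err}_T\ge(2-\zeta)\frac{\ln\chi}{\ln\ln\chi}\,\epsilon.$$

The learner may be randomized and may know $K$ and $\epsilon$. Since $\epsilon$ does not depend on $N_0$, a vanishing additive term cannot absorb the gap. In Theorem 2 we have $k=\Theta(\chi)$, and $\delta$ is arbitrary. Together with Lemma 1(i), this gives the main result.

**Corollary 1.** *Uniformly over all classes of finite Littlestone dimension, all $K\le\infty$ and all weights,*

$$\Gamma^*(\mathcal H,K)=(2+o(1))\,\frac{\ln\chi}{\ln\ln\chi}\qquad(\chi\to\infty).$$

**Remark.** Sign vectors on $d$ orthonormal instances have Littlestone dimension $d$ and norm $\sqrt d$, and their hinge loss is twice their 0–1 loss. Hence the ratio of the first-order version of FCL is optimal up to a constant factor when $\nu\ge B^2$.

### B. Rules That Estimate the Class Ratio

To isolate the choice of the bias, we grant the rule exact conditional probabilities. Let $a(\mathbf x)$ and $b(\mathbf x)$ count the positive and negative occurrences of $\mathbf x$ in the whole stream. A *label-based rule* computes $\rho_t$ from $y_1,\dots,y_{t-1}$ in any way. It then predicts $p$ exactly when $\rho_ta(\mathbf x_t)>b(\mathbf x_t)$, which is the cost-optimal decision for that bias.

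**Theorem 4.** *Let $\alpha_p=\alpha_n=1/2$ and $k=\lfloor\log_2K\rfloor\ge2$. There is a class of two classifiers with the following property, for arbitrarily large $N_0$. Every label-based rule has*

$$\mathrm{err}_T\ge\max\Big\{\frac{\sqrt k}{4}\,\mathrm{opt}_T,\ \frac1{12k}\Big\}$$

*on some stream of imbalance at most $K$. For the running estimate $\rho_t=N_n(t-1)/N_p(t-1)$, the factor $\sqrt k/4$ can be replaced by $k/8$.*

**Remark.** On the same class, FCL has a constant ratio for all $K$.

## V. Application to Online Anomaly Detection

An anomaly detector usually operates under a limit on false alarms. Say that $h$ *meets the targets* $\epsilon_p,\epsilon_n$ if $L_y(h,t)\le\epsilon_yN_y(t)$ for both classes and all $t$. Suppose that some classifier does so, and that the detector may use a false-alarm rate of $c\epsilon_n$. The next theorem determines how many anomalies it must miss.

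**Theorem 5.** *Let $c>1$ be a non-integer, $r=\lfloor c\rfloor$, and $K<\infty$. There are constants $\delta,C>0$, depending only on $c$, such that the following hold on streams of imbalance at most $K$ on which some $h\in\mathcal H$ meets the targets.*

*(a) Given $K$, the targets, a cost learner with $\lambda=1+\delta$, and $N_0\ge CD(\log_2K)^2/\min_y\epsilon_y$, Algorithm 1 with suitable parameters ensures, at all times,*

$$\frac{M_n(t)}{N_n(t)}\le c\,\epsilon_n,\qquad\frac{M_p(t)}{N_p(t)}\le C(\log_2K)^{1/r}\epsilon_p.$$

*(b) Let $K$ be sufficiently large, and let $\mathcal H$ have Littlestone dimension at least $\log_2K$. For all sufficiently small targets and then all sufficiently large $N_0$, every learner has, on some such stream,*

$$\frac{M_n(T)}{N_n(T)}>c\,\epsilon_n\qquad\text{or}\qquad\frac{M_p(T)}{N_p(T)}\ge\frac1C(\log_2K)^{1/r}\epsilon_p.$$

**Remark.** Raising the allowance from $1.1\epsilon_n$ to $1.9\epsilon_n$ changes only the constant. Raising it to $2.1\epsilon_n$ reduces the inflation of the miss rate from order $\log K$ to order $\sqrt{\log K}$.

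## VI. Conclusion

The weighted sum of sensitivity and specificity can be controlled on arbitrary streams without knowing the class ratio. Against the best classifier over all prefixes, the price is a factor $(2+o(1))\ln d/\ln\ln d$ for every class of Littlestone dimension $d$. Choosing the bias from the labels alone does not achieve any bounded factor.

The guarantee is multiplicative, so it is informative when a good classifier exists. We have not optimized the lower-order constants or run experiments, and the learners for general classes need not be efficient. Integer values of $c$ in Theorem 5, and more than two classes, remain open.

## Appendix

This appendix contains all the proofs.

### A. Proof of Lemma 1

*Proof:* Scale the costs so that the larger is 1.

**(i)** For $W\subseteq\mathcal H$, let $W_{\mathbf x,y}=\{h\in W:h(\mathbf x)=y\}$, and set $\mathrm{Ldim}\,\emptyset=-1$. A nonempty $W$ predicts a label $y$ that maximizes $\mathrm{Ldim}\,W_{\mathbf x,y}$. If it errs on $(\mathbf x,y)$, then $\mathrm{Ldim}\,W_{\mathbf x,y}<\mathrm{Ldim}\,W$ [14].

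Keep weights $w(W)$, initially 1 on $\mathcal H$ and 0 elsewhere, and fix $\eta\in(0,1)$. On an example $(\mathbf x,y)$, each erring $W$ loses a fraction $\eta c_y$ of its weight. A fraction $\eta$ of the lost weight passes to $W_{\mathbf x,y}$, if that set is nonempty. If the erring sets hold a fraction $e$ of the weight, the total weight is multiplied by at most $1-\eta(1-\eta)c_ye$.

For $h\in\mathcal H$, put $\Psi=\sum_{W\ni h}w(W)\eta^{\mathrm{Ldim}\,W}$. It starts at $\eta^d$ and never exceeds the total weight. It does not decrease when $h$ is correct, since the drop in dimension offsets the factor $\eta$. Otherwise it is multiplied by at least $1-\eta c_y$.

The cost learner follows a set drawn in proportion to the weights, so its error is $e$. Comparing $\Psi$ with the total weight, and using $-\ln(1-\eta c_y)\le\eta c_y/(1-\eta)$, gives

$$\sum_yc_yM_y\le(1-\eta)^{-2}\Big(\sum_yc_yL_y(h)+\frac d\eta\ln\frac1\eta\Big).$$

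Taking $\eta=\delta/3$ proves (1).

The batch learner uses $\eta=1/2$, unit costs, and the weighted majority vote. On a batch, it averages the weight vectors produced by the single-example updates. Each example has $e\ge1/2$, so the total weight is multiplied by at most $7/8$. Meanwhile $\Psi$ is multiplied by at least $1-\bar\ell_i(h)/2\ge2^{-\bar\ell_i(h)}$. Since $\ln2/\ln(8/7)<6$, this proves (2).

**(ii), (iii)** Predict $\mathrm{sign}(\mathbf x^\top\Sigma\mathbf v)$, starting from $\mathbf v=0$ and $\Sigma=I$. An update adds a vector $\mathbf z$, of weight $c$, to $\mathbf v$. For the cost learner, updates occur on mistakes, with $c=c_y$ and $\mathbf z=c_yy\mathbf x$. For the batch learner, $c=1$ and $\mathbf z$ is the batch mean of $y\mathbf x$. In both cases $\|\mathbf z\|\le c\le1$ and $\mathbf z^\top\Sigma\mathbf v\le0$.

Let $A$ be the total weight of the updates, and let $L$ be the correspondingly weighted hinge loss of $\mathbf u$. Then $A-L\le\mathbf u^\top\mathbf v$. With $\beta=\delta/(1+\delta)$, it suffices to show $\mathbf u^\top\mathbf v\le\beta A+D$. This gives $A\le(1+\delta)(L+D)$, which implies both (1) and (2).

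For (ii), keep $\Sigma=I$. Then $\|\mathbf v\|^2\le A$, so $\mathbf u^\top\mathbf v\le B\sqrt A\le\beta A+B^2/\delta$.

For (iii), each update also adds $\mathbf z\mathbf z^\top/\gamma$ to $\Sigma^{-1}$, where $\gamma=Y^2/B^2$. The new matrix satisfies $\Sigma'\preceq\Sigma$, and $\Sigma'\mathbf z$ is a positive multiple of $\Sigma\mathbf z$. Hence $\mathbf v^\top\Sigma\mathbf v$ grows by at most $\mathbf z^\top\Sigma'\mathbf z\le\gamma\ln(\det\Sigma/\det\Sigma')$. It follows that

$$\mathbf v^\top\Sigma\mathbf v\le\gamma\nu\ln(1+A/\gamma),\qquad\mathbf u^\top\Sigma^{-1}\mathbf u\le B^2(1+A).$$

The Cauchy–Schwarz and arithmetic–geometric mean inequalities give

$$\mathbf u^\top\mathbf v\le\frac\beta2(1+A)+\frac{Y^2\nu}{2\beta}\ln(1+A/\gamma).$$

Finally, $\ln(1+A/\gamma)\le1+\ln\omega+A/(\gamma\omega)$ for $\omega=\nu B^2/\beta^2\ge1$. So $D=1+\frac{Y^2\nu}{2\beta}(1+\ln\omega)$ suffices. ■

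### B. Proof of Theorem 1

*Proof:* An account grows by at most 1 in a round, and only while it is below its limit. The limit never decreases, so (5) holds. We prove (6) in four steps.

**Step 1: absorbing the restarts.** For a set $I$ of rounds, let $M_y(I)$ be the learner's class-$y$ error on $I$. Let $\tilde L_y(I)$ be the class-$y$ loss of $h$ on $I$, plus $D$ for every copy started in $I$.

Cut $[1,\tau]$ into intervals on which $S_y$ and the stage are constant. Their number is at most

$$1+\log_2(N_y(\tau)/N_0)+V\le(V+2)N_y(\tau)/N_0.$$

Each interval meets at most one epoch with fast class $y$ and at most one run with slow class $y$. So at most $(k+1)(1+\max\{m_p,m_n\})$ copies start in it. By the assumption on $h$,

$$\tilde L_y([1,\tau])\le\epsilon_yN_y(\tau)\qquad\text{for all }\tau\le t.\tag{7}$$

If $I$ is the set of rounds handled by one copy up to any time, then (1) with $c_f=1$ yields

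$$M_f(I)\le\lambda\big(\tilde L_f(I)+c_s\tilde L_s(I)\big),\qquad M_s(I)\le\lambda\big(\tilde L_s(I)+\tilde L_f(I)/c_s\big).\tag{8}$$

The ratio $\epsilon_f/\epsilon_s$ is the same in all stages. We may therefore express the cost of every copy, including earlier ones, through the present targets.

**Step 2: errors on the fast class.** Fix $f$ and $s=\bar f$, and drop the subscript $f$ from the ladder parameters. Let $E_1,E_2,\dots$ be the epochs with fast class $f$, cut off at time $t$. Let $b_y^e$ be the value of $\epsilon_yS_y$ on $E_e$. Then $b_f^{e+1}=2b_f^e$. Define

$$z_e=\frac{\tilde L_s(E_e)}{b_s^e},\qquad Z_e=z_e+\frac12Z_{e-1},\qquad Z_0=0.$$

Call the epochs $E_e$ that share a value of $S_s$ a *group*. They are consecutive. By (3) and (7), $\tilde L_f(E_e)\le2b_f^e$, and $\sum z_e\le2$ over each group. Hence $Z_e\le4$. Summing the recursion over a group gives $\sum Z_e\le2+\frac12(4+\sum Z_e)$, so

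$$\sum_{e\in\text{group}}Z_e\le8.\tag{9}$$

Take any collection of copies of rung $i$ from $E_1,\dots,E_e$, and let $I$ be the rounds they have handled up to some time. Summing the first inequality of (8), and using $\sum_{e'\le e}b_f^{e'}z_{e'}=b_f^eZ_e$, gives

$$M_f(I)\le\lambda\tilde L_f(I)+\lambda\sigma\theta_ib_f^eZ_e.\tag{10}$$

In particular, let $I_f$ be the rounds of the present stage handled by rung 0 in these epochs. Then

$$M_f(I_f)\le\lambda\tilde L_f(I_f)+4\lambda\sigma\epsilon_fN_f(t).\tag{11}$$

**Step 3: what a full account certifies.** Suppose that a round $\tau\in E_e$ of the present stage has index $j_e$ and uses a rung $i<\mathrm{top}(j_e)$. Then the account of rung $i+1$ is full. By (10) and (7),

$$\lambda(1+\sigma)\epsilon_fN_f(\tau-1)\le\lambda\epsilon_fN_f(\tau-1)+\lambda\sigma\theta_{i+1}b_f^eZ_e.$$

Since $\epsilon_fN_f(\tau-1)\ge b_f^e$, we get $\theta_{i+1}Z_e\ge1$. Therefore every rung $i$ used in $E_e$ during the present stage satisfies

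$$\frac1{\theta_i}\le\frac1{\theta_{\mathrm{top}(j_e)}}+RZ_e.\tag{12}$$

**Step 4: errors on the slow class.** Let $J_s$ be all rounds of the present stage handled by the ladder in the epochs $E_e$. The second inequality of (8), together with (12) and $\tilde L_f(E_e)\le2b_f^e$, gives

$$M_s(J_s)\le\lambda\tilde L_s(J_s)+\frac{2\lambda}\sigma\sum_{e:\,E_e\cap J_s\ne\emptyset}b_s^e\Big(\frac1{\theta_{\mathrm{top}(j_e)}}+RZ_e\Big).$$

A group meets the present stage in at most one run, so its indices in this sum are distinct. By (9), a group contributes at most $b_s^e(Q+8R)$ to the sum. The values $b_s^e$ of the different groups are distinct terms of a doubling sequence, so they add up to at most $2\epsilon_sN_s(t)$. Thus

$$M_s(J_s)\le\lambda\tilde L_s(J_s)+\frac{4\lambda}\sigma(Q+8R)\,\epsilon_sN_s(t).\tag{13}$$

Now $U_y=M_y(I_y)+M_y(J_y)$, and the sets $I_y,J_y$ are disjoint. Adding (11) with $f=y$ to (13) with $s=y$, and applying (7), proves (6). ■

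### C. Proof of Theorem 2

*Proof:* Within a run, the filter closes at most once per epoch. So the indices passed to the ladder are distinct and at most $k_K$. By step 4 of Algorithm 2 they are also at most $36d$. For the parameters (4), we have $Q\le1+1/\delta$, and a ladder of height $\hat m$ has $R=\hat m^{1-\delta}$. Thus, whenever (6) applies, it gives $U_y\le G(\hat m)\epsilon_yN_y(t)$.

**The number of stages.** Suppose $\epsilon\ge1$. The test on $U_y$ cannot trigger, since $U_y\le N_y(t)$. By (3), the fast buffer cannot fill, and the slow buffer fills at most $2d$ times in a run. So the stage never ends, and there are at most $V$ stage changes in all. Put $\kappa=D(m+1)(k+1)(V+2)/N_0$.

**The size of the guess.** Consider a stage with $\epsilon>\mathrm{opt}_t+\kappa$. Some $h$ satisfies

$$L_y(h,\tau)\le\frac{\epsilon-\kappa}{\alpha_y}N_y(\tau)\le(\epsilon_y-\kappa)N_y(\tau)\qquad\text{for all }\tau\le t.$$

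Apply Theorem 1 with the largest index used so far. It shows that the test on $U_y$ does not trigger in this stage up to time $t$.

By (3), the mean loss of $h$ on a full fast buffer is at most $2\epsilon_fS_f/(24\epsilon_fS_f)=1/12$. The full slow buffers of a run are disjoint, so their mean losses add up to at most $2\epsilon_sS_s/(\epsilon_sS_s/d)=2d$. Now (2) gives $j\le6(3d+j/12)$, that is, $j\le36d$.

Hence such a stage does not end before round $t$. The guess in round $t$ therefore satisfies

$$\epsilon\le(1+\delta)(\mathrm{opt}_t+\kappa+d/N_0).\tag{14}$$

**The errors of one stage.** Consider any stage, with guess $\epsilon'$ and targets $\epsilon'_y$. Note that $\epsilon'_yS_y\ge d\ge1$. Up to time $t$, the class-$y$ errors of this stage that are not charged to an account are of three kinds.

- *Filter errors with $y$ fast.* There are at most $24\epsilon'_yS_y+1\le25\epsilon'_yS_y$ in each epoch. These epochs have distinct scales $S_y$, so the total is at most $50\epsilon'_yN_y(t)$.
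- *Filter errors with $y$ slow.* There are at most $(36d+1)(\epsilon'_yS_y/d+1)\le74\epsilon'_yS_y$ in each run. These runs have distinct scales $S_y$, so the total is at most $148\epsilon'_yN_y(t)$.
- *Errors counted in $U_y$.* The counter overshoots its test by at most 1, so these total at most $(G(m)+1)\epsilon'_yN_y(t)$.

The guesses of all stages add up to at most $\epsilon(1+\delta)/\delta$. Adding the accounts by (5), and summing over the two classes, we obtain

$$\mathrm{err}_t\le2\Big[(1+\delta)^2m+\frac{1+\delta}\delta\big(G(m)+199\big)\Big]\epsilon+\frac m{N_0}.$$

Substituting (14) and using $m\le\Gamma$ proves the bound. Stirling's formula gives $m=\big(\frac{1+\delta}{1-\delta}+o(1)\big)\ln k/\ln\ln k$. Since $G(m)=o(m)$, the estimate of $\Gamma$ follows. ■

### D. Two Lemmas for the Lower Bounds

A learner's prediction probability is a function of the preceding examples and the present instance. We may therefore consult these probabilities while building a stream. The resulting stream is fixed and does not depend on the learner's coins.

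**Lemma 2.** *Let $a,b\ge1$ be integers. One instance can be presented with $a$ labels $s$ and $b$ labels $f$, in an order for which the learner's errors on this block satisfy*

$$\frac{M_s}a+\frac{M_f}b\ge1-2w,\qquad w=\frac1{\sqrt{\min\{a,b\}}}.$$

*Proof:* Let $\Delta$ be the fraction of the $s$-labels used so far, minus the fraction of the $f$-labels used so far. Let $q$ be the probability of predicting $s$. While both labels remain, choose $s$ if $q\le\frac12-\frac\Delta{2w}$, and choose $f$ otherwise. Then append the remaining labels.

During the first part, $\Delta$ rises only when $\Delta\le w$ and falls only when $\Delta>-w$. Hence $|\Delta|\le w+w^2$. A step that changes $\Delta$ by $\xi$ adds at least $\frac12|\xi|+\frac{\Delta\xi}{2w}$ to $M_s/a+M_f/b$.

When one label runs out, $\sum|\xi|\ge2-w-w^2$. Also $\sum\Delta\xi\ge-\frac12\sum\xi^2\ge-w^2$. The total is thus at least $1-w-w^2/2\ge1-2w$. ■

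Fix a shattered tree of depth $d$. To *commit* the current node to a label means to move to the corresponding child. Some $h\in\mathcal H$ agrees with all commitments, and this $h$ will be the comparator. We first commit one node to $p$ and one to $n$. Copies of these two examples are called *easy*, and $h$ never errs on them.

In the next lemma, $1/\delta\ge10$, $r\ge1$ and $R\ge2$ are integers. We put $k=R^r$ and $\Lambda=1+1/\delta$.

**Lemma 3.** *Let $\epsilon_f,\epsilon_s>0$ be at most $\min\{\delta/(r+1),1/(4R)\}$, and let $N_0$ be sufficiently large. Any stream with counts $A_f,A_s\ge N_0$ can be extended, using at most $kr$ tree nodes, so that throughout the extension:*

1. *$T_s\le(1+\delta)A_s$, and $T_f/T_s$ lies between $A_f/A_s$ and $2\Lambda^kA_f/A_s$;*
2. *the new errors of $h$ are at most $4\delta\epsilon_sA_s$ on class $s$ and at most $(1+\delta)\epsilon_fT_f$ on class $f$.*

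*At the end, one of two outcomes holds:*

- **(S)** *$M_s/T_s\ge R\delta^2\epsilon_s/4$.*
- **(F)** *$M_f/T_f\ge r(1-4\delta)\epsilon_f$, and $h$ has at most $\delta\epsilon_fT_f$ new errors on class $f$.*

*After outcome (F), one more block can be added, preserving 1 and 2, after which either (S) holds or $M_f/T_f\ge(r+1)(1-4\delta)\epsilon_f$.*

*Proof:* Put

$$a_i=R^i\big\lfloor\delta\epsilon_sA_s/R^{r-1}\big\rfloor\quad(0\le i\le r),\qquad b_j=\Lambda^j\lfloor\epsilon_fA_f\rfloor.$$

For large $N_0$, we have $\frac12R\delta\epsilon_sA_s\le a_r\le R\delta\epsilon_sA_s$ and $b_j\ge(1-\delta)\epsilon_fA_f\Lambda^j$. We also have $2w\le\delta$ in every use of Lemma 2.

Start with $W=0$. In phase $j=1,2,\dots$, first add easy $f$-examples until $T_f=A_f\Lambda^j$. Then, for $i=0,\dots,r-1$, present the current node as a block with $a=a_i$ and $b=b_j$:

- If the learner's class-$s$ error on the block is at least $\delta a_i$, commit the node to $s$, add $a_i$ to $W$, and end the phase.
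- Otherwise commit the node to $f$ and continue. By Lemma 2, the learner's class-$f$ error on the block is at least $(1-2\delta)b_j$.

Stop with outcome (F) if all $r$ blocks of a phase are of the second kind. Stop with outcome (S) once $W\ge a_r$. Since $a_r=ka_0$, there are at most $k$ phases. The optional block after (F) has $a=a_r$ and $b=b_j$, and its node is committed to $s$.

*The slow class.* In a phase that ends at block $i$, the comparator makes $\sum_{i'<i}a_{i'}\le2a_i/R$ class-$s$ errors, and $T_s$ grows by at most $2a_i$. For a phase with outcome (F), including the optional block, the same bounds hold with $i=r$. Over all phases, these values $a_i$ add up to at most $2a_r$. So $h$ makes at most $4a_r/R\le4\delta\epsilon_sA_s$ class-$s$ errors, and $T_s$ grows by at most $4a_r\le\delta A_s$.

*The fast class.* During the blocks of phase $j$ we have $A_f\Lambda^j\le T_f\le(1+\delta)A_f\Lambda^j$, which completes the proof of 1. The comparator errs on class $f$ in at most one block per phase, and

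$$\sum_{j'<j}b_{j'}\le\frac{\epsilon_fA_f\Lambda^j}{\Lambda-1}=\delta\epsilon_fA_f\Lambda^j.$$

This proves 2. It also proves the claim about $h$ in (F), because $h$ makes no class-$f$ error in the $r$ blocks of that phase.

*The learner.* In outcome (S), its class-$s$ error is at least $\delta W\ge\delta a_r$, and $T_s\le2A_s$. In outcome (F), each of the $r$ blocks contributes at least

$$\frac{(1-2\delta)(1-\delta)}{1+\delta}\,\epsilon_f\ge(1-4\delta)\epsilon_f$$

to $M_f/T_f$. By Lemma 2, the optional block either makes one more such contribution or forces a class-$s$ error of at least $\delta a_r$. ■

### E. Proof of Theorem 3

*Proof:* Fix an integer $1/\delta\ge10$. For an integer $r$, put $R=8r/\delta^2$ and $k=R^r$. Choose the largest $r$ for which

$$2kr+2\le\chi\qquad\text{and}\qquad2+2k\log_2\Lambda\le\chi.$$

Since $\ln k=r\ln(8r/\delta^2)$, we have $r=(1+o(1))\ln\chi/\ln\ln\chi$. The tree is deep enough for two applications of Lemma 3, and $4\Lambda^{2k}\le K$. Put $\epsilon_y=\epsilon_0/\alpha_y$, where $\epsilon_0>0$ is small enough for that lemma.

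Begin with $2\Lambda^kN_0$ easy negatives followed by $N_0$ easy positives. Apply Lemma 3 with $f=n$. If the outcome is (F), apply it again with $f=p$. By property 1, the ratio $N_n/N_p$ stays in $[1,K]$, and $T_p\le T_n$ throughout.

During the first application, the weighted error of $h$ is at most $(1+5\delta)\epsilon_0$. After outcome (F) it is at most $5\delta\epsilon_0$. The second application adds at most $(1+5\delta)\epsilon_0$. Hence $\mathrm{opt}_T\le\epsilon:=(1+10\delta)\epsilon_0$.

If either application ends with (S), the stream stops there, and $\mathrm{err}_T\ge R\delta^2\epsilon_0/4=2r\epsilon_0$.

Otherwise both end with (F). The negative count grows by a factor of at most $1+\delta$ in the second application, so the false alarms of the first are hardly diluted. Each class then contributes at least $r(1-5\delta)\epsilon_0$ to $\mathrm{err}_T$.

In all cases,

$$\mathrm{err}_T\ge2r\,\frac{1-5\delta}{1+10\delta}\,\epsilon.$$

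Choosing $\delta$ small in terms of $\zeta$, and then $\chi_0$ large, completes the proof. ■

### F. Proof of Theorem 4

*Proof:* The instances are one easy instance of each class and $k$ further instances $\mathbf x^1,\dots,\mathbf x^k$. Both classifiers are correct on the easy instances. One labels every $\mathbf x^j$ positive, and the other labels every $\mathbf x^j$ negative.

Let $N_0=3ka$ with $a\ge12$. Fix an integer $1\le g\le k$, and put $b_j=g2^{j-1}a$.

We choose the labels first. Begin with $N_0$ labels of each class. Phase $j=1,\dots,k$ has $3a$ positives and $2^{j-1}N_0$ negatives. Order them by Lemma 2, applied to the predictor that says $p$ when $\rho_t>b_j/a$. In each phase, this predictor then errs on at least a third of the negatives or at least a third of the positives. The imbalance is at most $2^k\le K$.

We now assign the instances, which does not affect any $\rho_t$. Rounds not mentioned below receive easy instances.

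*Case 1: in some phase $j$, at least a third of the negatives have $\rho_t>b_j/a$.* Since $b_j\le2^{j-1}N_0/3$, we can assign $\mathbf x^j$ to $b_j$ of them, and also to $a$ positives of that phase. End the stream with this phase. The rule's false-alarm rate is at least $b_j/(2^jN_0)=g/(6k)$. The negative classifier has no false alarms, and its miss rate never exceeds $1/(3k)$. So $\mathrm{err}_T\ge\frac g2\,\mathrm{opt}_T$.

*Case 2: every phase has $a$ positives with $\rho_t\le b_j/a$.* In each phase $j$, assign $\mathbf x^j$ to these positives and to any $b_j$ negatives. The rule's final miss rate is at least $ka/(2N_0)=1/6$. The positive classifier has no misses, and its false-alarm rate in phase $j$ is at most $2b_j/(2^{j-1}N_0)=2g/(3k)$. So $\mathrm{err}_T\ge\frac k{4g}\,\mathrm{opt}_T$.

In both cases $\mathrm{err}_T\ge1/(12k)$. Taking $g=\lfloor\sqrt k\rfloor$ gives the first claim. The running estimate satisfies $\rho_t\le2^j$ in phase $j$. With $g=2$, Case 2 therefore always applies and gives the factor $k/8$. ■

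### G. Proof of Theorem 5

*Proof:* **(a)** Call Algorithm 1 in every round, in a single stage, with targets $(1+\delta)\epsilon_y$. Let the index of an epoch be its position in its run, and put $k=k_K$. Use the parameters

$$\sigma_n=\delta,\qquad\theta_{n,i}=k^{i/r},\qquad\mathrm{top}_n\equiv r-1,$$

$$\sigma_p=68/\delta,\qquad\theta_{p,i}=2^i,\qquad\mathrm{top}_p\equiv\lceil\log_2k\rceil.$$

Then $Q_n,R_n\le k^{1/r}$, $Q_p\le1$ and $R_p=2$. For large $C$, the condition on $N_0$ gives $\kappa\le\delta\min_y\epsilon_y$ with $V=0$, and also $m_y\le\delta\epsilon_yN_0$. So Theorem 1 applies. Adding (5) and (6) yields

$$\frac{M_n(t)}{\epsilon_nN_n(t)}\le(1+\delta)^2\big[(r-1)(1+\delta)+1+5\delta\big]+\delta,\qquad\frac{M_p(t)}{\epsilon_pN_p(t)}=O\Big(\frac{\log k+k^{1/r}}\delta\Big).$$

The first bound tends to $r<c$ as $\delta\to0$, so it is at most $c$ for a suitable $\delta$. The second is then $O_c((\log_2K)^{1/r})$.

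**(b)** In Lemma 3, choose the integer $1/\delta\ge10$ so that $(r+1)(1-4\delta)>c(1+\delta)$. Let $R$ be the largest integer with

$$2\Lambda^{R^r}\le K\qquad\text{and}\qquad rR^r+3\le\log_2K.$$

For large $K$, we have $R\ge2$ and $R=\Omega_c((\log_2K)^{1/r})$.

Begin with $N_0$ easy negatives and $N_0$ easy positives. Apply Lemma 3, including its optional block, with $f=n$, $\epsilon_f=\epsilon_n/(1+\delta)$ and $\epsilon_s=\epsilon_p$. By properties 1 and 2, the imbalance is at most $K$ and $h$ meets the targets. At the end, either the miss rate is at least $R\delta^2\epsilon_p/4$, or the false-alarm rate is at least $(r+1)(1-4\delta)\epsilon_n/(1+\delta)>c\epsilon_n$. ■
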